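# At fixed synaptic strength, effective rank limits the dimension of tanh RNN activity only logarithmically

Claude

*Autonomous unpublished manuscript*

## Abstract

Low effective rank of connectivity has been proposed as the reason why heavy-tailed recurrent neural networks (RNNs) have low-dimensional activity. Jiao et al. (2026) state that a Shannon effective rank of $o(N)$ forces a participation ratio of $o(N)$ in a network of $N$ tanh units. We disprove this statement and find its sharp replacement. Consider weights of root-mean-square size at most $g/\sqrt N$ with $g$ fixed, a fixed number of inputs, and noise that is weak relative to the activity. If the effective rank is at most $r\in[3,N]$, the largest possible participation ratio of the uncentered rate covariance is
$$\Theta\!\left(N\,\frac{\ln r}{\ln N}\right).$$
Low dimension is therefore guaranteed exactly when $r=N^{o(1)}$. The lower bound is attained on stable fixed points of noiseless networks that obey Dale's principle and have asymptotically Log-Normal weight histograms. The upper bound needs no assumption on the signs or statistics of the weights. It rests on a perturbation-tolerant version of Forster's sign-rank argument, which shows that a few singular values contribute few dimensions, however large they are.

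## 1. Introduction

A recurring idea in theoretical neuroscience is that simple connectivity produces simple activity. When the connectivity has exactly low rank, the recurrent currents lie in a small subspace (Mastrogiuseppe & Ostojic, 2018). Biological and trained networks usually have full rank, so the idea is applied to them through an *effective* rank. Jiao et al. (2026) use it to explain why RNNs with heavy-tailed weights generalize well. In their account, heavy tails lower the Shannon effective rank $r_{\rm eff}$, and this lowers the participation ratio $r_{\rm pr}$ of the activity. The second step is their Theorem 4.4, which asserts that $r_{\rm eff}=o(N)$ implies $r_{\rm pr}=o(N)$. How much does effective rank actually guarantee?

Earlier work treats particular families of networks. The closest is Clark et al. (2025), who use mean-field theory to express the dimension of a random-mode ensemble through its coupling variance and a different effective rank. Xie et al. (2025) find that heavier tails lower the attractor dimension of random networks. In the opposite direction, low-rank networks can respond in many dimensions to high-dimensional inputs (Wan & Rosenbaum, 2025), and a nonlinearity can embed a few latent variables in many linear dimensions (Dinc et al., 2025; Schmutz et al., 2025). To our knowledge, the largest dimension compatible with a given effective rank has not been determined.

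The main difficulty lies in the leading singular modes. They can drive units deep into saturation, where rates are far from linear in the currents. For the signs of an exactly low-rank matrix, the appropriate tool is the theorem of Forster (2002). That theorem is fragile: it gives the $N\times N$ Walsh–Hadamard matrix sign-rank at least $\sqrt N$, yet changing one percent of the entries reduces the rank to $N^{o(1)}$ (Alman & Williams, 2017; see also Bindua et al., 2026). In an RNN, the remaining modes and the noise perturb every current, so we need an argument that tolerates them.

We obtain three results.

- We construct networks with Dale's principle, Log-Normal histograms and weights of root-mean-square size $N^{-1/2}$ that have $r_{\rm eff}\le N^\delta$ and $r_{\rm pr}\ge\delta N/48$, for any fixed $\delta\in(0,1)$ and large $N$. They use neither noise nor input.
- Under weak noise, we bound $r_{\rm pr}$ in terms of the singular values that remain after the largest ones are discarded. An example built from Hamming codes shows that the quadratic dependence on these values is optimal for general connectivity.
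- We deduce that the largest $r_{\rm pr}$ subject to $\|J\|_F^2\le F$ and $r_{\rm eff}\le r$ has order $\min\{N,F,F\ln r/\ln F\}$. This holds for $r\ge3$ and $F\ge\max\{32,N^\varepsilon\}$, with weak noise and at most $F^{1/6}$ inputs. The constants depend only on $\varepsilon>0$.

## 2. RNNs, effective rank and dimension

We use the model of Jiao et al. (2026),
$$\tau\dot x=-x+J\varphi(x)+Iu+\xi,\qquad \varphi=\tanh, \tag{1}$$
with currents $x\in\mathbb R^N$, inputs $u\in\mathbb R^{N_{\rm in}}$ and noise $\xi$. Their biological constraints are the following.

**(C1)** $J$ is non-symmetric and has zero diagonal.

**(C2)** Each column of $J$ is nonnegative (excitatory) or nonpositive (inhibitory).

**(C3)** The nonzero excitatory and inhibitory weights have heavy-tailed distributions.

Their training algorithm imposes (C3) on the weight histogram, and we read it in the same way. We say that (C3) holds *with shape $\sigma$ and accuracy $\delta$* if, for each cell type, the empirical distribution function of the nonzero magnitudes is uniformly within $\delta$ of that of some $\mathrm{LogNormal}(\mu,\sigma^2)$ law.

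Let $\gamma_1\ge\dots\ge\gamma_N$ be the singular values of $J$. Write $y=\varphi(x)$ and $C=\mathbb E[yy^\top]$, and assume $C\neq0$. As in Jiao et al. (2026), $C$ is not centered, and
$$r_{\rm eff}(J)=\exp\Big(-\sum_k q_k\ln q_k\Big),\qquad q_k=\frac{\gamma_k^2}{\|J\|_F^2},\qquad r_{\rm pr}=\frac{(\operatorname{tr}C)^2}{\|C\|_F^2}.$$

The expectation may be taken in either of two ways.

- **Stationary activity.** The process $(x,u,\xi)$ is a jointly stationary solution of (1). This includes any distribution on the fixed points of an autonomous network, and invariant distributions on its cycles or chaotic attractors.
- **Trials.** We average over trials and over a uniformly chosen time in a fixed interval $[0,T]$.

Variation of constants gives, in both cases,
$$x=J\tilde y+I\tilde u+\eta. \tag{2}$$
A tilde denotes convolution of the past with $\tau^{-1}e^{-s/\tau}$. The term $\eta$ is the filtered noise, plus $e^{-t/\tau}x(0)$ in the case of trials. We assume that $\tilde u$ and $\eta$ are square-integrable. The kernel has mass at most one, so Jensen's inequality applied to $\langle a,\tilde y\rangle^2$ for each fixed $a$ gives
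$$\mathbb E[\tilde y\tilde y^\top]\preceq C. \tag{3}$$
Our upper bounds use no property of the dynamics other than (2) and (3).

We call $\vartheta=\mathbb E|\eta|^2/\operatorname{tr}C$ the *noise ratio*. Some restriction on it is necessary, because uncoupled units driven by independent noise have $r_{\rm pr}=N$. Finally, put
$$D(N,F,r)=\min\Big\{N,\;F,\;F\,\frac{\ln r}{\ln F}\Big\}.$$

## 3. Heavy-tailed connectivity of low effective rank can sustain high-dimensional activity

We begin with the example.

**Theorem 3.1.** *Let $N\ge4$, $F\ge32$, $r\ge3$ and $\sigma>0$, and write $D=D(N,F,r)$. There is an $N\times N$ matrix $J$ with $\|J\|_F^2=F$ and $r_{\rm eff}(J)\le r$ that satisfies (C1), (C2), and (C3) with shape $\sigma$ and accuracy $96/D$. Without input or noise, the network has a mean-zero distribution on exponentially stable fixed points for which*
$$r_{\rm pr}\ge D/48.$$

The proof is in Appendix A.2. The network is a flip-flop memory placed on a strong Log-Normal background. Every excitatory unit has an inhibitory partner with the same current, so the background cancels at the fixed points while dominating the spectrum. The pairing is borrowed from balanced amplification (Murphy & Miller, 2009), and the use of a canceling background to enforce Dale's principle goes back to Parisien et al. (2008).

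Taking $F=N$ and $r=N^\delta$ gives $r_{\rm pr}\ge\delta N/48$ for large $N$. Taking $F=N\ln N$ gives
$$r_{\rm eff}\le3,\qquad r_{\rm pr}\ge N/96.$$
Both choices contradict Theorem 4.4 of Jiao et al. (2026). Its proof infers from $r_{\rm eff}=o(N)$ that $o(N)$ singular values carry nearly all of $\|J\|_F^2$. With our first choice, a fraction tending to $\delta/3$ is spread evenly over $\Theta(N)$ singular values.

In this example the dominant modes do no useful work. One might hope to do better by letting them generate dimensions through the nonlinearity. The next two sections show that, for $F\ge N^\varepsilon$, this can gain only a constant factor.

## 4. A few large singular values contribute few dimensions

There is a simple bound that uses the whole spectrum. Suppose that $u=0$ and $\eta=0$. Since $x_iy_i\ge y_i^2$, inequality (6) of Appendix A.1 gives
$$\operatorname{tr}C\le\mathbb E\langle J\tilde y,y\rangle\le\|J\|_F\|C\|_F.$$
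Together with $r_{\rm eff}\ge1/q_1$, this yields
$$r_{\rm pr}\le\|J\|_F^2\le\gamma_1^2\,r_{\rm eff}(J). \tag{4}$$

To remove the leading singular values from (4), we reweight units and states so that the low-rank part of the current becomes bounded. The following lemma is a two-sided, regularized form of the change of coordinates of Forster (2002). Its potential is of the kind used in robust estimation of scatter (Maronna, 1976).

**Lemma 4.1.** *Let $v$ be a square-integrable random vector in a subspace of $\mathbb R^N$ of dimension at most $\rho$, and let $s>0$. There are numbers $d_i\in(0,1]$ and a random variable $\beta\in(0,1]$ such that the quantities*
$$z_i=d_i\beta v_i,\qquad P=\sum_i(1-d_i^2),\qquad Q=\mathbb E(1-\beta^2)$$
*satisfy $|z_i|\le1$, $P=sQ$ and $PQ\le\rho\,\mathbb E|z|^2$.*

The proof is in Appendix A.3. The lemma leads to our main estimate.

**Theorem 4.2.** *Let $J$ be any $N\times N$ matrix, and let $m\ge1$ and $R\ge\max\{1,N_{\rm in}\}$ be integers. If $\vartheta\le1/(100m)$, then*
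$$\sqrt{r_{\rm pr}}\le100\,m\Big(\sum_{k>R}\gamma_k^2\Big)^{1/2}+1200\,m\,R^{3/2}N^{1/m}. \tag{5}$$

The proof is in Appendix A.4. Neither $\gamma_1,\dots,\gamma_R$ nor the input amplitude appears in (5). The permitted noise is a fraction of the activity that does not shrink with $R$ or $N$.

The argument never compares $y$ with the tanh of a low-rank vector. It tests $y$ against the reweighted *full* current, so every term $x_iy_i$ stays nonnegative under perturbation. The discarded modes enter only through the dimension of their range.

It is natural to ask whether a remaining mode of gain $\gamma$ can really supply order $\gamma^2$ dimensions. It can.

**Theorem 4.3.** *Fix a power of two $q\ge4$. There is a number $g\in[q-1,\,1.1q]$ with the following property. For arbitrarily large $r$, some network of $N=O_q(r^3)$ units has exactly $r$ nonzero singular values, all equal to $g$. Without input or noise, it has a mean-zero distribution on exponentially stable fixed points for which*
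$$r_{\rm pr}\ge g^2r/100.$$

The proof is in Appendix A.5. These networks have $r_{\rm eff}=r$ and are not required to satisfy (C1)–(C3). They show that (4) is sharp up to an absolute constant at arbitrarily large gain.

They also show that the square in (5) is needed. For $R=1$ and fixed $m\ge7$, the last term of (5) is $o(\sqrt r)$ on these networks. Hence $\gamma_k^2$ cannot be replaced by $h(\gamma_k)$ for any function with $h(0)=0$ and $h(\gamma)=o(\gamma^2)$ as $\gamma\to\infty$.

## 5. The largest dimension is logarithmic in the effective rank

Shannon entropy controls the tail of a spectrum only weakly. Since $q_k\le1/k$,
$$\ln r_{\rm eff}\ge\ln(R+1)\sum_{k>R}q_k .$$
Theorem 4.2 allows $R$ to be a fixed power of $F$, which is enough to match Theorem 3.1.

**Theorem 5.1.** *Fix $\varepsilon>0$ and put $m=\lceil8/\varepsilon\rceil$. Let $N\ge4$, $F\ge\max\{32,N^\varepsilon\}$ and $r\ge3$. Consider all networks (1) and activity distributions with*
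$$\|J\|_F^2\le F,\qquad r_{\rm eff}(J)\le r,\qquad N_{\rm in}\le F^{1/6},\qquad\vartheta\le\frac1{100m}.$$
*Over this class,*
$$\frac{1}{48}\,D(N,F,r)\;\le\;\sup r_{\rm pr}\;\le\;10^7m^2\,D(N,F,r).$$
*The lower bound is attained by the networks of Theorem 3.1.*

For weights of the usual size $N^{-1/2}$, this identifies the hypothesis that should replace $r_{\rm eff}=o(N)$.

**Corollary 5.2.** *Fix $N_{\rm in}$, assume $\vartheta\le10^{-3}$, and let $N\to\infty$.*

1. *Fix $g>0$ and let $3\le r_N\le N$. Among networks with $\|J\|_F^2\le g^2N$ and $r_{\rm eff}\le r_N$,*
$$\sup r_{\rm pr}=\Theta_g\!\left(N\,\frac{\ln r_N}{\ln N}\right).$$
*In particular, $r_{\rm pr}=o(N)$ is guaranteed if and only if $r_N=N^{o(1)}$.*
2. *Having both $r_{\rm eff}=O(1)$ and $r_{\rm pr}=\Omega(N)$ requires $\|J\|_F^2=\Omega(N\ln N)$, and is possible with $\|J\|_F^2=N\ln N$.*

Both statements are proved in Appendix A.6.

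## 6. Conclusion and discussion

For weights of size $N^{-1/2}$, few inputs and weak noise, the largest fraction of dimensions that activity can occupy has order $\ln r/\ln N$ when $r_{\rm eff}\le r$. This can be far larger than $r/N$. Dale's principle and a Log-Normal histogram do not improve the order, because networks with both attain it.

The distinction matters at the sizes used in practice. The trained networks in Table 3 of Jiao et al. (2026) have $r_{\rm eff}/N$ between about $0.03$ and $0.06$, whereas $\ln r_{\rm eff}/\ln N$ lies between about $0.37$ and $0.53$. Our results do not dispute the low dimensions measured in that study. They show that effective rank and the weight histogram do not by themselves account for such measurements. Theorem 4.2 suggests also reporting the unnormalized tail $\sum_{k>R}\gamma_k^2$.

There are three limitations. Our constants are too large to give numerical bounds for networks of a few hundred units. The upper bounds concern the uncentered covariance, so they apply to the centered one when the mean rates vanish, and we make no claim otherwise. Finally, the constant in Theorem 5.1 depends on $\varepsilon$, and we do not know whether the same law holds uniformly when $F=N^{o(1)}$.

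## A. Appendix

### A.1. Notations and two elementary facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathrm{Id}$ for the identity matrix. For a random vector, $\|p\|_2=(\mathbb E|p|^2)^{1/2}$. We set $\gamma_k=0$ for $k>N$.

- If $\mathbb E[pp^\top]\preceq C$ and $\mathbb E[qq^\top]\preceq C$, then every fixed matrix $B$ satisfies
$$|\mathbb E\langle Bq,p\rangle|\le\|B\|_F\|C\|_F. \tag{6}$$
Indeed, the left side is at most $\|B\|_F\|\mathbb E[pq^\top]\|_F$. Taking an independent copy $(p',q')$ and applying Cauchy–Schwarz,
$$\|\mathbb E[pq^\top]\|_F^2=\mathbb E\big[\langle p,p'\rangle\langle q,q'\rangle\big]\le\|\mathbb E[pp^\top]\|_F\,\|\mathbb E[qq^\top]\|_F\le\|C\|_F^2 .$$

- Let $x_*$ be the positive solution of $x_*=2\tanh x_*$, and put $y_*=\tanh x_*$. Strict concavity gives $2\varphi'(x_*)<1$. Since $2\tanh1.9>1.9$, we have $y_*>0.95$.

### A.2. Proof of Theorem 3.1

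*Proof.* Let $n=\lceil D/48\rceil$. The hypotheses give $4n\le N$ and $16n<F$. We first build a network of $4n$ units.

**Step 1. The weights.** Let $\zeta_i$ be the standard normal quantile of level $(i-\frac12)/n$, and let $a_i=\exp(\sigma\zeta_i/\sqrt2)$. For $\Lambda>0$, define
$$A=\Lambda\frac{aa^\top}{|a|^2},\qquad J_0=\begin{pmatrix}A+2\,\mathrm{Id}&-A\\A+2\,\mathrm{Id}&-A\end{pmatrix},\qquad J=\begin{pmatrix}0&J_0\\J_0&0\end{pmatrix}.$$
The diagonal of $J$ vanishes and every column has one sign. An excitatory unit in one half and an inhibitory unit in the other are joined by weights of opposite signs. Thus (C1) and (C2) hold.

The empirical distribution function of the $\zeta_i$ is within $1/(2n)$ of the standard normal one. By convolution, that of the $n^2$ numbers $(\zeta_i+\zeta_j)/\sqrt2$ is within $1/n$ of it. The entries of $A$ are therefore Log-Normal with shape $\sigma$ to accuracy $1/n$. Adding $2\,\mathrm{Id}$ changes a fraction $1/n$ of them. Hence (C3) holds with accuracy $2/n\le96/D$.

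**Step 2. The effective rank.** The nonzero squared singular values of $J_0$ are the eigenvalues of $2\big((A+2\,\mathrm{Id})^2+A^2\big)$. Those of $J$ are therefore $2\big((\Lambda+2)^2+\Lambda^2\big)$ with multiplicity two, and $8$ with multiplicity $2(n-1)$. Their sum increases from $16n$ to infinity as $\Lambda$ increases from zero. Choose $\Lambda$ so that it equals $F$.

The small singular values carry the fraction
$$p=\frac{16(n-1)}F\le\frac{D}{3F}\le\frac{\ln r}{3\ln F}.$$
Using $-(1-p)\ln(1-p)\le p$ and $r\ge3$, we obtain
$$\ln r_{\rm eff}=\ln2-(1-p)\ln(1-p)+p\ln\frac F{16}\le\ln2+p\ln F\le\ln2+\tfrac13\ln r\le\ln r .$$

**Step 3. The activity.** For each $s\in\{\pm1\}^n$, the state $x=x_*(s,s,s,s)$ is a fixed point, because the terms containing $A$ cancel. Its Jacobian is $\tau^{-1}(-\mathrm{Id}+\varphi'(x_*)J)$.

The matrix $J_0$ is the product of $\binom{\mathrm{Id}}{\mathrm{Id}}$ and $(A+2\,\mathrm{Id},\,-A)$, and the product in the other order is $2\,\mathrm{Id}$. So the eigenvalues of $J$ lie in $\{0,\pm2\}$, and all these fixed points are exponentially stable.

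If $s$ is uniform, the rates have mean zero and $C$ has exactly $n$ nonzero eigenvalues, all equal. Thus $r_{\rm pr}=n\ge D/48$.

**Step 4. The size.** Let $\ell=\lfloor N/(4n)\rfloor$ and replace $J$ by $J\otimes\ell^{-1}\mathbf 1\mathbf 1^\top$, so that each unit has $\ell$ copies. Leave the remaining units, fewer than $4n$, disconnected and at rest. This preserves the nonzero singular values and eigenvalues of $J$, conditions (C1)–(C3), stability and $r_{\rm pr}$. ∎

### A.3. Proof of Lemma 4.1

*Proof.* If $v=0$ almost surely, take $d_i=\beta=1$. Otherwise pass to the smallest subspace that contains $v$ almost surely. Decreasing $\rho$ only strengthens the conclusion, so assume that this subspace has dimension $\rho$. Then $v_i=\langle a_i,\kappa\rangle$, where the fixed vectors $a_i$ span $\mathbb R^\rho$ and the random vector $\kappa$ is not supported on a proper subspace. For invertible $G$, define
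$$\Psi(G)=\sum_i\ln\big(1+|Ga_i|^2\big)+s\,\mathbb E\ln\big(1+|G^{-\top}\kappa|^2\big).$$

By compactness of the sphere, there is $\delta>0$ such that every unit vector $\theta$ satisfies
$$\max_i|\langle\theta,a_i\rangle|\ge\delta,\qquad\mathbb E\min\{1,|\langle\theta,\kappa\rangle|\}\ge2\delta .$$
The second inequality implies $\mathbb P(|\langle\theta,\kappa\rangle|\ge\delta)\ge\delta$. Taking for $\theta$ the top right singular vectors of $G$ and of $G^{-\top}$ gives
$$\Psi(G)\ge\ln\big(1+\delta^2\|G\|^2\big)+s\delta\ln\big(1+\delta^2\|G^{-1}\|^2\big).$$
The continuous function $\Psi$ therefore attains its minimum at some invertible $G$. At this $G$, put
$$d_i=(1+|Ga_i|^2)^{-1/2},\quad\beta=(1+|G^{-\top}\kappa|^2)^{-1/2},\quad p_i=d_iGa_i,\quad q=\beta G^{-\top}\kappa .$$
Then $|p_i|^2=1-d_i^2$, $|q|^2=1-\beta^2$ and $z_i=\langle p_i,q\rangle$. In particular, $|z_i|\le1$.

Differentiate $\Psi((\mathrm{Id}+tH)G)$ at $t=0$ for an arbitrary symmetric $H$. The derivative of the integrand is uniformly bounded near $t=0$, so it may be taken under the expectation. Minimality gives
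$$M:=\sum_ip_ip_i^\top=s\,\mathbb E[qq^\top].$$
Taking traces yields $P=sQ$. Moreover,
$$\mathbb E|z|^2=\frac{\operatorname{tr}M^2}{s}\ge\frac{(\operatorname{tr}M)^2}{\rho s}=\frac{PQ}{\rho}. \qquad∎$$

### A.4. Proof of Theorem 4.2

*Proof.* Write
$$\nu=\|C\|_F,\qquad\Delta^2=\sum_{k>R}\gamma_k^2,\qquad b=\Delta+\sqrt R+\frac{\mathbb E|\eta|^2}{\nu},$$
and introduce the two scales
$$Z=b\,\nu^{1/2}R^{-1/4},\qquad L=b/\sqrt R .$$
They satisfy $L\ge1$ and $Z^2/L=b\nu$.

**Step 1. Splitting the current.** Let $J_1$ consist of the first $2R$ terms of the singular value decomposition of $J$, and let $B=J-J_1$. Then $\|B\|_F\le\Delta$ and $\|B\|=\gamma_{2R+1}\le\Delta/\sqrt R$. By (2),
$$x=v+B\tilde y+\eta,\qquad v=J_1\tilde y+I\tilde u,$$
and $v$ lies in a fixed subspace of dimension at most $3R$. By (3),
$$\|B\tilde y\|_2^2\le\operatorname{tr}(B^\top BC)\le\|B\|\,\|B\|_F\,\nu\le\Delta^2\nu/\sqrt R .$$
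The arithmetic–geometric mean inequality gives
$$\|\eta\|_2\le\nu^{1/2}R^{-1/4}\big(\sqrt R+\mathbb E|\eta|^2/\nu\big).$$
Hence
$$\|x-v\|_2\le Z. \tag{7}$$

**Step 2. Testing the rates against the current.** Call $w$ a *product weight* if $w_i=d_i\beta$, with fixed $d_i\in[0,1]$ and random $\beta\in[0,1]$. Write $wv$ for the coordinatewise product. Define
$$S(w)=\mathbb E\sum_iw_ix_iy_i,\qquad\zeta=\|wv\|_2/Z .$$
Since $x_iy_i\ge y_i^2$, we have $S(w)\ge\mathbb E\sum_iw_iy_i^2$. We bound the three parts of $S(w)$ separately.

The vector $wv$ lies in a fixed subspace of dimension at most $3R$. If $\Pi$ is the orthogonal projection onto it, then
$$\mathbb E\langle wv,y\rangle\le\|wv\|_2\,(\operatorname{tr}\Pi C)^{1/2}\le\zeta Z\,(3R)^{1/4}\nu^{1/2}=3^{1/4}\zeta\,b\nu .$$
Applying (6) to the matrix $\operatorname{diag}(d)B$ and the vectors $\tilde y$ and $\beta y$ gives
$$\mathbb E\langle w(B\tilde y),y\rangle\le\Delta\nu .$$
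Finally, $\eta_iy_i\le(\eta_i^2+y_i^2)/2$ gives
$$\mathbb E\langle w\eta,y\rangle\le\tfrac12\mathbb E|\eta|^2+\tfrac12S(w).$$
Adding these estimates and using $2\cdot3^{1/4}<3$, we obtain
$$S(w)\le(3\zeta+2)\,b\nu. \tag{8}$$

**Step 3. A pointwise bound implies a mean-square bound.** Suppose that a product weight satisfies $|w_iv_i|\le L$ for all $i$, almost surely. Put $h_i=\min\{|w_ix_i|,L\}$. Since $\tanh h\ge\frac34\min\{h,1\}$ for $h\ge0$, and $L\ge1$,
$$w_ix_iy_i=|w_ix_i|\tanh|x_i|\ge h_i\tanh h_i\ge\frac{3h_i^2}{4L}.$$
The assumption on $w$ also gives $|w_iv_i|\le h_i+|x_i-v_i|$. By (7), $\|h\|_2\ge(\zeta-1)Z$. If $\zeta\ge1$, it follows that
$$S(w)\ge\tfrac34(\zeta-1)^2\,b\nu .$$
Comparison with (8) forces $\zeta\le7$. Every such weight therefore satisfies
$$\|wv\|_2\le7Z,\qquad S(w)\le23\,b\nu. \tag{9}$$

**Step 4. Choosing the weight.** Put $K=147R^{3/2}\nu$ and let $n\ge1$ be real. Apply Lemma 4.1 to $v/L$, with $\rho=3R$ and $s=n^2/(4K)$. The resulting weight has $|w_iv_i|\le L$, so (9) applies and
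$$PQ\le3R\cdot49\,Z^2/L^2=K .$$
As $P=sQ$, we get $P\le n/2$ and $Q\le2K/n$.

Define a set of units and an event by
$$U=\{i:d_i^2<\tfrac12\},\qquad\mathcal E=\{\beta^2<\tfrac12\}.$$
Then $|U|<n$ and $\mathbb P(\mathcal E)\le4K/n$. For $i\notin U$, we have $w_i\ge\frac12$ outside $\mathcal E$. By (9),
$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_{i\notin U}y_i^2\Big]\le2S(w)\le46\,b\nu. \tag{10}$$

**Step 5. Covering all units.** For $j=0,\dots,m-1$, apply Step 4 with $n=N^{j/m}$ to obtain $U_j$ and $\mathcal E_j$. The set $U_0$ is empty. Let $U_m$ be the set of all units. Then every unit belongs to $U_{j+1}\setminus U_j$ for some $j<m$.

Using (10) outside $\mathcal E_j$ and $y_i^2\le1$ on $\mathcal E_j$,
$$\sum_{i\in U_{j+1}\setminus U_j}\mathbb Ey_i^2\le46\,b\nu+|U_{j+1}|\,\mathbb P(\mathcal E_j)\le46\,b\nu+4KN^{1/m}.$$
Summing over $j$ and substituting $b$ and $K$ gives
$$\operatorname{tr}C\le m\nu\big(46\Delta+634R^{3/2}N^{1/m}\big)+46m\,\mathbb E|\eta|^2 .$$
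The last term is at most $0.46\operatorname{tr}C$ by hypothesis. Moving it to the left and dividing by $0.54\,\nu$ proves (5). ∎

### A.5. Proof of Theorem 4.3

*Proof.* We use a low-degree polynomial that agrees with a parity, up to a fixed sign, except on a Hamming code. Trading a sparse error for lower rank in this way is in the spirit of Alman & Williams (2017).

**Step 1. The polynomial.** Write $q=2^s$, $H=\mathbb F_2^s\setminus\{0\}$ and $d=q/2-1$. For $c\in\mathbb F_2^s$, let $H_c=\{w\in H:w\cdot c=0\}$. These sets are distinct, $H_0=H$, and $|H_c|=d$ for $c\ne0$. For $\epsilon\in\{\pm1\}^H$, define
$$\chi_c(\epsilon)=\prod_{w\in H_c}\epsilon_w,\qquad f=\sum_{c\ne0}\chi_c,\qquad\operatorname{syn}(\epsilon)=\sum_{w:\,\epsilon_w=-1}w\in\mathbb F_2^s .$$
We have $\chi_c\chi_0=(-1)^{c\cdot\operatorname{syn}}$. Summing over $c$ gives
$$f=\chi_0\,\big(q\,\mathbf 1_{\{\operatorname{syn}=0\}}-1\big).$$
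Put $\alpha=\tanh1$ and $\theta=(\alpha+\tanh(q-1))/q\le2/q$. Checking the cases $\operatorname{syn}=0$ and $\operatorname{syn}\ne0$ shows that
$$\tanh f=\theta f+(\theta-\alpha)\chi_0,\qquad|\tanh f|\ge\alpha. \tag{11}$$

**Step 2. The network.** Let $n$ be large and $r=\binom nd$. Take one output unit for each pair $(\pi,\epsilon)$, where $\pi:H\to\{1,\dots,n\}$ is injective and $\epsilon\in\{\pm1\}^H$. Their number is $M=2^{q-1}n!/(n-q+1)!$, and $\ell=M/(rq)$ is an integer.

For each $d$-element set $S\subset\{1,\dots,n\}$, take also an assembly of $\ell$ memory units. All weights within an assembly, including self-couplings, equal $2/\ell$. The total number of units is $N=M+r\ell=O_q(n^{q-1})=O_q(r^3)$.

Define an $M\times r$ matrix $W$ by $W_{(\pi,\epsilon),S}=\chi_c(\epsilon)$ if $S=\pi(H_c)$ with $c\ne0$, and by zero otherwise. Each unit of assembly $S$ connects to output unit $i$ with weight $W_{i,S}/(\ell y_*)$. There are no other connections.

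Summing over $\epsilon$ shows that the columns of $W$ are orthogonal. By symmetry, each has squared norm $M(q-1)/r$. Hence $J$ has exactly $r$ nonzero singular values, whose right singular vectors are the normalized indicators of the assemblies. Their common value $g$ satisfies
$$g^2=4+\frac{M(q-1)}{r\ell y_*^2}=4+\frac{q(q-1)}{y_*^2}\in\big[(q-1)^2,\;1.2\,q^2\big].$$

**Step 3. The activity.** For $z\in\{\pm1\}^n$, write $z_S=\prod_{i\in S}z_i$. Give each unit of assembly $S$ the current $x_*z_S$, and give output unit $(\pi,\epsilon)$ the current $f\big((\epsilon_wz_{\pi(w)})_{w\in H}\big)$. This is a fixed point. It is exponentially stable, because the Jacobian is block triangular and $2\varphi'(x_*)<1$.

Let $z$ be uniform and expand the rate vector as $y(z)=\sum_S\hat y_Sz_S$, so that $C=\sum_S\hat y_S\hat y_S^\top$. By (11), only two kinds of set occur.

- For $|S|=d$, the vector $\hat y_S$ equals $y_*$ on assembly $S$, equals $\theta W_{\cdot,S}$ on the outputs, and vanishes elsewhere. Its squared norm is at most $\ell+\theta^2M(q-1)/r\le5M/(rq)$.
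- For $|S|=q-1$, it equals $(\theta-\alpha)\chi_0(\epsilon)$ on the outputs with $\pi(H)=S$, and vanishes elsewhere. Its squared norm is at most $M/\binom n{q-1}$.

In particular, the rates have mean zero. Summing over $\epsilon$ shows that these vectors are mutually orthogonal. Once $n$ is so large that $\binom n{q-1}\ge rq^2$,
$$\|C\|_F^2=\sum_S|\hat y_S|^4\le\frac{25M^2}{rq^2}+\frac{M^2}{\binom n{q-1}}\le\frac{26M^2}{rq^2}.$$
By (11), $\operatorname{tr}C\ge\alpha^2M$. Since $\alpha^4>1/3$, we conclude that $r_{\rm pr}\ge rq^2/78\ge g^2r/100$. ∎

### A.6. Proof of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* The lower bound is Theorem 3.1, whose activity is stationary with $\vartheta=0$.

For the upper bound, put $D'=F\min\{1,\ln r/\ln F\}$ and $R=\lfloor F^{1/6}\rfloor$. Then $R\ge\max\{1,N_{\rm in}\}$ and $\ln(R+1)\ge\frac16\ln F$. The entropy inequality at the start of Section 5 gives
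$$\sum_{k>R}\gamma_k^2\le F\min\Big\{1,\frac{\ln r}{\ln(R+1)}\Big\}\le6D' .$$
Our choice of $m$ gives $N^{1/m}\le F^{1/8}$. Using $\ln F\le4F^{1/4}$ and $\ln r\ge1$,
$$R^3N^{2/m}\le F^{3/4}\le4D' .$$
Theorem 4.2 now yields $\sqrt{r_{\rm pr}}\le3000\,m\sqrt{D'}$. Since also $r_{\rm pr}\le N$, the claim follows. ∎

*Proof of Corollary 5.2.* Take $\varepsilon=4/5$, so that $m=10$.

For part 1, Theorem 5.1 applies with $F=g^2N$ for all large $N$, and $D(N,g^2N,r_N)=\Theta_g(N\ln r_N/\ln N)$.

For part 2, apply Theorem 5.1 with $F=\max\{N,\|J\|_F^2\}$ and a constant $r\ge3$ that bounds $r_{\rm eff}$. It gives $r_{\rm pr}=O(F/\ln N)$, so $r_{\rm pr}=\Omega(N)$ forces $\|J\|_F^2=\Omega(N\ln N)$. The converse is Theorem 3.1 with $F=N\ln N$ and $r=3$. ∎
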